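# Sample covariance matrices, variance profiles and the convex order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_p$ be a $p\times n$ matrix with independent entries, where $p/n\to y\in(0,\infty)$. Bose and Sen described a large family of limiting spectral distributions of $X_pX_p^T$ through special symmetric partitions. We ask which member of this family is the least dispersed when $y$ and the mean are fixed.

For entries with a variance profile and non-exploding moments, we prove that the Marčenko–Pastur law is the smallest in the convex order. The difference is given by an exact formula involving a positive measure. Consequently, among matrices with independent centred entries, a given total variance and Lindeberg's condition, those with iid entries are asymptotically the hardest to approximate at every proportional rank.

For exploding moments, which include sparse matrices, we prove the comparison for two classes of convex functions. Together they contain all operator convex functions and all powers $x^\kappa$, $\kappa\ge1$. The full convex order remains open in that case.

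**Key words and phrases.** Limiting spectral distribution, sample covariance matrix, Marčenko–Pastur law, convex order, variance profile, special symmetric partition, exploding moments, sparse matrices, low rank approximation.

## 1. Introduction

The *empirical spectral distribution* (ESD) of a real symmetric matrix is the uniform probability measure on its eigenvalues, counted with multiplicity. For a random matrix, we write EESD for the expectation of this measure. A non-random weak limit of the ESDs of a sequence of matrices is called its *limiting spectral distribution* (LSD).

Throughout, $X_p=(x_{ij})$ is a real $p\times n$ matrix with independent entries, whose laws may depend on $n$. We put $S_p=X_pX_p^T$ and assume $p/n\to y\in(0,\infty)$.

For suitably scaled iid entries, the LSD of $S_p$ was found in [Marčenko and Pastur, 1967]. Entries with unequal variances lead to the canonical equations of [Girko, 1990]; see also [Hachem et al., 2007] and [Alt et al., 2017]. Entries with exploding moments were treated in [Benaych-Georges and Cabanal-Duvillard, 2012] and [Noiry, 2018]. Building on [Bose et al., 2021], the article [Bose and Sen, 2021] placed both kinds of limit in one family, whose moments are sums over special symmetric partitions. It also compared the sparse member of the family with other laws, one moment at a time.

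Moment comparisons leave many basic quantities unordered. An example is the share of the total variance carried by the leading tenth of the principal components. The relation that orders all such shares at once is the *convex order*. For two laws on $[0,\infty)$ with the same finite mean, $\nu\le_{cx}\mu$ means that $\int f\,d\nu\le\int f\,d\mu$ for every continuous convex $f$. This leads to our question.

> With $y$ and the mean fixed, does the family of Bose and Sen have a least dispersed member?

For variance profiles with non-exploding moments, we show that the Marčenko–Pastur law is the least member in the convex order (Theorem 2.1). For the whole family, we show that it minimises $\int f\,d\mu$ for every $f$ in two large classes of convex functions (Theorem 2.2). We have not found either statement in the literature. Section 3 describes the special cases that follow from earlier work.

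The natural approach would be to flatten the profile by successive averaging. This fails, because averaging need not lower the LSD in the convex order (Section 3.3). We instead fix a complex spectral parameter and minimise the imaginary part of a suitable multiple of the logarithmic transform over all variance matrices. The first order conditions force every minimiser to have constant row and column sums. This produces a Nevanlinna function, whose representing measure gives the convex order.

## 2. Main results

We recall the setting of [Bose and Sen, 2021]. Write $\|g\|$ for the sup norm and $\mathcal P(k)$ for the set of partitions of $\{1,\dots,k\}$.

**Assumption A.** There are levels $t_n\in[0,\infty]$ and bounded Riemann integrable functions $g_{2k,n}$ on $[0,1]^2$ such that the variables $\hat x_{ij}=x_{ij}\mathbf 1_{\{|x_{ij}|\le t_n\}}$ satisfy the following.

1. For each $k\geq 1$, $n\,\mathbb E\hat x_{ij}^{2k}=g_{2k,n}(i/p,j/n)$, and $n^\alpha\max_{i,j}|\mathbb E\hat x_{ij}^{2k-1}|\to0$ for all $\alpha<1$.
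2. For each $k\geq 1$, $g_{2k,n}\to g_{2k}$ uniformly.
3. With $M_{2k}=\|g_{2k}\|$ and $M_{2k-1}=0$, the numbers $\alpha_{2k}=\sum_{\sigma\in\mathcal P(2k)}\prod_{V\in\sigma}M_{|V|}$ satisfy $\sum_k\alpha_{2k}^{-1/2k}=\infty$.

By Theorem 2.1 of that article, the ESD of $\hat X_p\hat X_p^T$ converges almost surely to a law $\mu$. So does the ESD of $S_p$, if $n^{-1}\sum_{i,j}(x_{ij}-\hat x_{ij})^2\to0$ almost surely. The law $\mu$ is the unique probability measure on $[0,\infty)$ with moments
$$
\beta_k(\mu)=\sum_{\pi\in SS(2k)}y^{r(\pi)}\int\prod_{e\in T_\pi}g_{|e|}(u_e,v_e).\tag{2.1}
$$
Here a special symmetric partition $\pi\in SS(2k)$ records which steps use the same edge in a closed walk of length $2k$ that covers a tree $T_\pi$. The edge $e$ is used $|e|$ times. The tree has $r(\pi)+1$ vertices at even distance from the starting point. We integrate one variable over $[0,1]$ for each vertex, and $u_e,v_e$ are the variables at the even and odd ends of $e$.

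We call $\mu$ **non-exploding** if $g_{2k}=0$ for all $k\ge2$. It then depends only on $y$ and the variance profile $g_2$.

Let $R(u)=\int_0^1g_2(u,v)\,dv$ and $C(v)=\int_0^1g_2(u,v)\,du$. The mean of $\mu$ is $m=\iint g_2$, and we assume $m>0$. From (2.1),
$$
\Delta:=\beta_2(\mu)-(1+y)m^2=\iint g_4+\int_0^1(R-m)^2+y\int_0^1(C-m)^2\ \ge0.\tag{2.2}
$$

Put $x_\pm=m(1\pm\sqrt y)^2$. The Marčenko–Pastur law $\mathrm{MP}_{y,m}$ has an atom $(1-1/y)_+$ at $0$ and density $\sqrt{(x_+-x)(x-x_-)}/(2\pi ymx)$ on $[x_-,x_+]$. Its size-biased version
$$
\omega(dx)=\frac xm\,\mathrm{MP}_{y,m}(dx)
$$
is the semicircle law on $[x_-,x_+]$.

**Theorem 2.1.** *Suppose Assumption A holds and $\mu$ is non-exploding. Let $L=4\max(1,y)\|g_2\|$.*

*(a) There is a positive measure $\tau$ on $[0,L]$, of total mass $\Delta/2$, such that for every $f\in C^2[0,L]$,*
$$
\int f\,d\mu-\int f\,d\mathrm{MP}_{y,m}=\iint\frac{f'(x)-f'(x')}{x-x'}\,\tau(dx)\,\omega(dx').\tag{2.3}
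$$

*(b) We have $\mathrm{MP}_{y,m}\le_{cx}\mu$. Moreover, for every $c\ge 0$,*
$$
\int(x-c)_+\,d\mu-\int(x-c)_+\,d\mathrm{MP}_{y,m}\ \ge\ \frac{\Delta}{2L}\min\{\omega(-\infty,c),\ \omega(c,\infty)\}.\tag{2.4}
$$

*In particular, if the left side of (2.4) vanishes for a single $c\in(x_-,x_+)$, then $R=C=m$ almost everywhere and $\mu=\mathrm{MP}_{y,m}$.*

The next result needs neither a limiting profile nor the existence of an LSD. Let $Q_{y,m}$ be the quantile function of $\mathrm{MP}_{y,m}$, and let $\|\cdot\|_F$ be the Frobenius norm.

**Corollary 2.1.** *Suppose the entries of $X_p$ are independent and centred, with*
$$
\frac1p\sum_{i,j}\mathbb Ex_{ij}^2\to m\in(0,\infty),\qquad \frac1p\sum_{i,j}\mathbb E\big[x_{ij}^2\mathbf 1_{\{|x_{ij}|>\epsilon\}}\big]\to0\quad\text{for every }\epsilon>0.
$$
*Then, almost surely, for every $q\in(0,1)$,*
$$
\limsup_{n\to\infty}\ \frac1p\min_{\operatorname{rank}Y\le qp}\|X_p-Y\|_F^2\ \le\ \int_0^{1-q}Q_{y,m}(t)\,dt.\tag{2.5}
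$$

Equality holds for iid $N(0,m/n)$ entries. Lindeberg's condition cannot simply be dropped, since a diagonal matrix of random signs violates (2.5).

The proof of Theorem 2.1 also gives a sharp bound on the logarithmic potential, which does not depend on the size of the variances.

**Corollary 2.2.** *If Assumption A holds and $\mu$ is non-exploding, then for every $c>0$,*
$$
\int\log\Big|1-\frac xc\Big|\,\mu(dx)\ \ge\ -\frac12\log\Big(1+\frac1y\Big)-\frac1{2y}\log(1+y).
$$
*Equality holds for $\mu=\mathrm{MP}_{y,\,c/(1+y)}$.*

We now allow exploding moments.

**Theorem 2.2.** *Suppose Assumption A holds. Let $f$ be a continuous function on $[0,\infty)$ such that either*

*(i) $f$ is operator convex, or*

*(ii) $h(t)=f(t^2)$ is twice continuously differentiable on $\mathbb R$, and $h''$ is convex.*

*Then $\int f\,d\mu\ge\int f\,d\mathrm{MP}_{y,m}$, where the left side may be $+\infty$. In particular,*
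$$
\int x^\kappa\,d\mu\ge\int x^\kappa\,d\mathrm{MP}_{y,m}\qquad\text{for }\kappa\ge1\text{ and for }-1\le\kappa<0,
$$
*and the reverse inequality holds for $0<\kappa<1$.*

**Remark 2.1.** Both classes consist of convex functions, but neither contains $(x-c)_+$ for $c>0$. We do not know whether $\mathrm{MP}_{y,m}\le_{cx}\mu$ for every exploding $\mu$. Section 3.2 shows where the proof of Theorem 2.1 stops working.

## 3. Relation to existing results

### 3.1 Moments and mutual information

The tree case of Sidorenko's inequality [Sidorenko, 1993], applied to the pair partitions in (2.1), gives $\beta_k(\mu)\ge\beta_k(\mathrm{MP}_{y,m})$ for every integer $k$. A related bound for the spectral radius of a universal cover is in [Hoory, 2005].

For non-exploding $\mu$, the test function $-\log(1+tx)$, $t>0$, can be handled with the known formula for the mutual information of a channel with a variance profile; see [Tulino and Verdú, 2004] and [Hachem et al., 2007]. That formula is concave in the profile. We claim no novelty for these test functions or their positive mixtures. Such functions are smooth on $(0,\infty)$, and comparison for them does not imply the convex order.

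In the opposite direction, [Brailovskaya and van Handel, 2024] bound the moments from above in terms of the largest row and column variances. A formula similar in spirit to (2.3), comparing classical and free convolutions, appears in [Heinävaara, 2026].

### 3.2 Sparse $S$

Let the entries be iid $\mathrm{Ber}(p_n)$ with $np_n\to\lambda>0$. Then $g_{2k}\equiv\lambda$ and $m=\lambda$. Theorem 2.2 bounds $\int x^\kappa d\mu$ for every real $\kappa\ge-1$, and $\int(x+t)^{-1}d\mu$ for every $t>0$, by the corresponding integrals for $\mathrm{MP}_{y,\lambda}$.

An entry equal to $1$ that is alone in its row and column produces the eigenvalue $1$. Hence $\mu(\{1\})\ge\lambda e^{-\lambda(1+y)}$, and the integral in Corollary 2.2 is $-\infty$ at $c=1$. So the inequality (5.1), from which both Theorem 2.1 and that corollary follow, does not extend to sparse matrices.

### 3.3 Matrices with a variance profile

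For the triangular matrices of [Dykema and Haagerup, 2004], we have $y=1$, $m=1/2$ and $\Delta=1/6$. Their LSD therefore strictly dominates $\mathrm{MP}_{1,1/2}$ in the convex order.

Partial averaging of a profile need not lower the LSD. Let $y=1$, and let $\sigma$ equal $1$ on $[0,1/2]$ and $-1$ on $(1/2,1]$. Consider the profiles
$$
2+\sigma(u)+\sigma(u)\sigma(v)\qquad\text{and}\qquad2+\sigma(u).
$$
The second is the average of the first over $v$. They have the same $R$ and $C$, so their LSDs have the same first two moments.

In the fourth moment, only the path of length four centred at an odd vertex distinguishes them. Its integral is $26$ for the first profile and $25$ for the second. Distinct laws with equal means and variances are not comparable in the convex order.

### 3.4 Wigner matrices

Suppose $p=n$ and the $g_{2k}$ are symmetric. By Corollary 2.1 of [Bose and Sen, 2021], $\mu$ is the law of $Y^2$, where $Y$ has the LSD of the corresponding Wigner matrix. Also, $\mathrm{MP}_{1,m}$ is the law of the square of a centred semicircular variable of variance $m$. Both theorems therefore transfer to Wigner matrices. For instance, $\mathbb E|Y|\le\frac8{3\pi}\sqrt m$, also when the moments explode.

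## 4. Canonical equations, plane trees and the logarithmic transform

In this section $p$ and $n$ are fixed, $y=p/n$, and $s=(s_{ij})$ is any $p\times n$ matrix with non-negative entries. Let $\mathbb D=\mathbb C\setminus[0,\infty)$, and let $\mathbb C^+$ be the open upper half plane.

**Canonical equations.** We use Theorem 2.4 of [Hachem et al., 2007], with zero mean matrix. It states that there are unique probability measures $\mu_1,\dots,\mu_p,\tilde\mu_1,\dots,\tilde\mu_n$ on $[0,\infty)$ for which
$$
a_i(z)=\int\frac z{z-x}\,\mu_i(dx),\qquad b_j(z)=\int\frac z{z-x}\,\tilde\mu_j(dx)
$$
solve, on $\mathbb D$, the equations
$$
a_i=1+\frac1z\sum_js_{ij}a_ib_j,\qquad b_j=1+\frac1z\sum_is_{ij}a_ib_j.\tag{4.1}
$$
In their notation, $\psi_i=-a_i/z$ and $\tilde\psi_j=-b_j/z$. We put $\mu_s=p^{-1}\sum_i\mu_i$.

**Observation 1.** If $z\in\mathbb C^+$, then either $a_i=1$ or $\Im a_i<0$. If $z<0$, then $0<a_i\le1$. The same holds for $b_j$. This follows from the integral representations.

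**Plane trees.** A *labelling* of a rooted plane tree gives a row index to each even vertex and a column index to each odd vertex. Repetitions are allowed. Its weight is the product of the entries $s_{ij}$ along the edges.

**Lemma 4.1.** *The $k$th moment of $\mu_i$ is the total weight of the labelled plane trees with $k$ edges whose root has label $i$. If all row and column sums of $s$ are at most $K$, then every $\mu_i$ and $\tilde\mu_j$ is supported in $[0,4K]$. These measures depend weakly continuously on $s$.*

*Proof.* For large $|z|$, the implicit function theorem gives a unique solution of (4.1) near $(1,\dots,1)$. It is analytic in $(1/z,s)$, and the required size of $|z|$ is locally uniform in $s$. Since $a_i,b_j\to1$ as $z\to-\infty$, this is our solution. So the measures have compact support, and their moments are the coefficients of the expansions in $1/z$.

Equation (4.1) is the recursion obtained by cutting the first edge at the root of a plane tree. This gives the moment formula, and its analogue for $\tilde\mu_j$. There are at most $4^k$ plane trees with $k$ edges. Summing over leaves one at a time shows that each contributes at most $K^k$. The support bound follows. Continuity follows because the moments are polynomials in $s$. $\square$

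**Regular matrices.** Suppose all row sums of $s$ equal $m>0$ and all column sums equal $ym$. By Lemma 4.1, the measures are the same as for the constant matrix $s_{ij}=m/n$, so $\mu_i=\mathrm{MP}_{y,m}$. Write $a_0,b_0$ for the common values of the $a_i$ and the $b_j$, and put
$$
w(z)=w_{y,m}(z)=\int\frac{\omega(dx)}{z-x}.
$$
The definition of $\omega$ gives $a_0-1=mw$. Then (4.1) yields
$$
a_0=1+mw,\qquad b_0=1+ymw,\qquad a_0b_0=zw.\tag{4.2}
$$

**The logarithmic transform.** For a compactly supported probability measure $\nu$ on $[0,\infty)$, define
$$
\Lambda_\nu(z)=\int\log(1-x/z)\,\nu(dx),\qquad z\in\mathbb D,
$$
with the principal branch. For negative $z$, formula (4.3) below is the mutual information formula mentioned in Section 3.1.

**Lemma 4.2.** *For $z\in\mathbb D$,*
$$
p\Lambda_{\mu_s}(z)=\sum_i(a_i-1-\log a_i)+\sum_j(b_j-1-\log b_j)-\frac1z\sum_{i,j}s_{ij}a_ib_j,\tag{4.3}
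$$
$$
p\,\frac{\partial}{\partial s_{ij}}\Lambda_{\mu_s}(z)=-\frac{a_ib_j}z.\tag{4.4}
$$
*The derivative is one-sided when $s_{ij}=0$. Also, $p\Lambda_{\mu_s}(-1)\ge\log(\max_{i,j}s_{ij})-1$.*

*Proof.* Regard the right side of (4.3) as a function $\mathcal L(a,b,s,z)$. Equations (4.1) say that its partial derivatives in $a$ and $b$ vanish. Hence, for large $|z|$, its total derivative in $z$ along the solution is
$$
\frac1{z^2}\sum_{i,j}s_{ij}a_ib_j=\frac1z\sum_i(a_i-1)=p\Lambda_{\mu_s}'(z).
$$
Both sides of (4.3) vanish at infinity, so they agree for large $|z|$. Stationarity gives (4.4) for large $|z|$ in the same way.

By Observation 1, both sides of (4.3) are analytic on $\mathbb D$, so (4.3) holds there. To extend (4.4), integrate it over a bounded interval of values of $s_{ij}$ and continue analytically in $z$. Then differentiate, using the continuity in Lemma 4.1.

At $z=-1$, every term in (4.3) is non-negative. Keeping only those for one pair $(i,j)$ gives
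$$
p\Lambda_{\mu_s}(-1)\ge-2-\log(a_ib_j)+s_{ij}a_ib_j\ge\log s_{ij}-1.\qquad\square
$$

## 5. Proofs

The first lemma is the main step. Note that $m$ in it is arbitrary and need not be the mean of $\mu_s$.

**Lemma 5.1.** *Let $s$ be a non-negative $p\times n$ matrix, $y=p/n$ and $m>0$. Then $\nu=\mu_s$ satisfies*
$$
\Im\ \frac{\Lambda_\nu(z)-\Lambda_{\mathrm{MP}_{y,m}}(z)}{w_{y,m}(z)}\ \ge\ 0\qquad\text{for all }z\in\mathbb C^+.\tag{5.1}
$$

*Proof.* Fix $z\in\mathbb C^+$ and write $w=w_{y,m}(z)$, so that $\Im w<0$. Define
$$
J(s)=p\,\Im\big(\Lambda_{\mu_s}(z)/w\big),\qquad s\in[0,\infty)^{p\times n}.
$$
It suffices to show that $J$ attains its minimum, and that every minimiser has row sums $m$ and column sums $ym$.

**Step 1: A minimiser exists.** The function $J$ is continuous by Lemma 4.1. We have
$$
J(s)/p=\Im(1/w)\,\Re\Lambda_{\mu_s}(z)+\Re(1/w)\,\Im\Lambda_{\mu_s}(z),
$$
where $\Im(1/w)>0$ and $|\Im\Lambda_{\mu_s}(z)|\le\pi$. The ratio $|1-x/z|/(1+x)$ is bounded below by a positive constant for $x\ge0$. So $\Re\Lambda_{\mu_s}(z)\ge\Lambda_{\mu_s}(-1)-C_z$, with $C_z$ independent of $s$. By Lemma 4.2, $J(s)\to\infty$ as $\max s_{ij}\to\infty$.

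From now on, $s$ is a minimiser.

**Step 2: The first order conditions.** By Observation 1, we may write
$$
a_i=|a_i|e^{-\mathrm i\theta_i},\qquad b_j=|b_j|e^{-\mathrm i\varphi_j},\qquad\theta_i,\varphi_j\in[0,\pi).
$$
For $d\ge0$, let $\Theta(d)=-\arg(1+dw)\in[0,\pi)$. This function is strictly increasing, since $\Theta'(d)=-\Im w/|1+dw|^2$.

Put $\phi=\Theta(m)+\Theta(ym)\in(0,2\pi)$. By (4.2), $zw=|zw|e^{-\mathrm i\phi}$. Also $zw=\int\frac z{z-x}\,\omega(dx)$ has negative imaginary part. Hence $\phi\in(0,\pi)$.

Let $\rho_{ij}=a_ib_j/(zw)$. By (4.4),
$$
\frac{\partial J}{\partial s_{ij}}=-\Im\rho_{ij}=|\rho_{ij}|\sin(\theta_i+\varphi_j-\phi).
$$
At a minimiser this is non-negative for all $i,j$, and it is zero when $s_{ij}>0$. Since $\theta_i+\varphi_j-\phi\in(-\pi,2\pi)$, we conclude that
$$
\theta_i+\varphi_j\ge\phi\ \text{ for all }i,j,\qquad\text{and}\qquad\rho_{ij}\in\mathbb R\ \text{ whenever }s_{ij}>0.\tag{5.2}
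$$

**Step 3: All rows have the same angle, and so do all columns.** By (4.1) and (5.2),
$$
a_i=1+d_iw,\qquad b_j=1+\tilde d_jw,
$$
where $d_i=\sum_js_{ij}\rho_{ij}$ and $\tilde d_j=\sum_is_{ij}\rho_{ij}$ are real. They are non-negative, because $\Im a_i\le0$, $\Im b_j\le 0$ and $\Im w<0$. Thus $\theta_i=\Theta(d_i)$ and $\varphi_j=\Theta(\tilde d_j)$.

We claim that each $\theta_i$ equals $\min_{i'}\theta_{i'}$. If $d_i=0$, then $\theta_i=0$ and the claim holds. If $d_i>0$, then some $\rho_{ij}$ is real and positive. For that $j$,
$$
\theta_i+\varphi_j-\phi\in2\pi\mathbb Z\cap(-\pi,2\pi)=\{0\}.\tag{5.3}
$$
By (5.2), $\theta_{i'}\ge\phi-\varphi_j=\theta_i$ for every $i'$. This proves the claim.

So all $d_i$ have a common value $d$. In the same way, all $\tilde d_j$ have a common value $\tilde d$. Since $\sum_id_i=\sum_j\tilde d_j$, we get $\tilde d=yd$.

**Step 4: The minimiser is regular.** If $d=0$, all the angles vanish, which contradicts (5.2). So $d>0$, and (5.3) gives
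$$
\Theta(d)+\Theta(yd)=\phi=\Theta(m)+\Theta(ym).
$$
Strict monotonicity forces $d=m$. Therefore $a_i=a_0$, $b_j=b_0$ and $\rho_{ij}=1$ for all $i,j$. The definitions of $d_i$ and $\tilde d_j$ now read $\sum_js_{ij}=m$ and $\sum_is_{ij}=ym$. $\square$

The next lemma turns (5.1) into an order relation.

**Lemma 5.2.** *Let $\nu$ be a probability measure on $[0,L]$ with mean $m>0$, where $L\ge x_+$. Suppose (5.1) holds with this $m$. Then (2.3) and (2.4) hold for $\nu$, with $\Delta=\beta_2(\nu)-(1+y)m^2$ and a positive measure $\tau$ on $[0,L]$ of mass $\Delta/2$. Moreover $\mathrm{MP}_{y,m}\le_{cx}\nu$.*

*Proof.* Let $H=(\Lambda_\nu-\Lambda_{\mathrm{MP}_{y,m}})/w$. It is analytic off $[0,L]$, real on $\mathbb R\setminus[0,L]$, and has non-negative imaginary part on $\mathbb C^+$. At infinity, $\Lambda_\nu(z)=-\sum_{k\ge1}\beta_k(\nu)/(kz^k)$. The two means agree, so
$$
H(z)=-\frac\Delta{2z}+O(z^{-2}).
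$$
By the Nevanlinna representation and Stieltjes inversion, $H(z)=\int(x-z)^{-1}\tau(dx)$ for a positive measure $\tau$ on $[0,L]$ of mass $\Delta/2$. Hence
$$
\Lambda_\nu(z)-\Lambda_{\mathrm{MP}_{y,m}}(z)=-\iint\frac{\tau(dx)\,\omega(dx')}{(z-x)(z-x')}.
$$
Comparing coefficients of $z^{-k}$ gives (2.3) for $f(x)=x^k$. Polynomials are dense in $C^2[0,L]$, so (2.3) holds in general.

The right side of (2.3) is non-negative when $f$ is convex. Every continuous convex function on $[0,L]$ is a uniform limit of smooth convex ones. This proves the convex order.

Finally, suppose $c$ is not an atom of $\tau$. Apply (2.3) to mollifications of $(x-c)_+$ and use Fatou's lemma. The left side of (2.4) is then at least
$$
\frac1L\iint\mathbf 1_{\{c\text{ lies strictly between }x\text{ and }x'\}}\,\tau(dx)\,\omega(dx'),
$$
which is at least the right side of (2.4). Both sides of (2.4) are continuous in $c$, so it holds for every $c$. $\square$

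For Theorem 2.2 we need the freedom to choose a convenient matrix with limit $\mu$.

**Lemma 5.3.** *Let $\Xi=(\xi_{ij})$ have independent symmetric entries. Suppose that for each $k$, $n\,\mathbb E\xi_{ij}^{2k}=g_{2k}(i/p,j/n)+o(1)$ uniformly in $i,j$, where the $g_{2k}$ are as in Assumption A. Then $p^{-1}\mathbb E\operatorname{Tr}f(\Xi\Xi^T)\to\int f\,d\mu$ for every continuous $f$ of polynomial growth.*

*Proof.* Expand $p^{-1}\mathbb E\operatorname{Tr}(\Xi\Xi^T)^k$ over closed walks. By symmetry, only walks that use each edge an even number of times contribute. A walk with $b$ distinct edges has expectation $O(n^{-b})$. It has at most $b+1$ vertices, with equality exactly when its graph is a tree. So only trees survive, and their sums are Riemann sums for (2.1). Since $\mu$ is determined by its moments, the EESD converges weakly to $\mu$. Convergence of all moments gives the required uniform integrability. $\square$

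We also use the following case of Theorem 1.4 in [Heinävaara, 2023].

**Lemma 5.4.** *For Hermitian matrices $A,B$ of the same size, there is a positive measure $\varrho$ on $\mathbb R^2$ such that $\operatorname{Tr}|A+tB|^3=\int|a+tb|^3\,\varrho(da,db)$ for all real $t$.*

### 5.1 Proof of Theorem 2.1 and its corollaries

*Proof of Theorem 2.1.* Let $s_{ij}=\mathbb E\hat x_{ij}^2=g_{2,n}(i/p,j/n)/n$. Since $\mu$ is non-exploding, only pair partitions contribute to (2.1), and these correspond to plane trees. By Lemma 4.1 and Riemann integrability, the moments of $\mu_s$ converge to those of $\mu$.

The row and column sums of $s$ are at most $L/4+o(1)$. So the supports of the $\mu_s$ are uniformly bounded, $\mu_s\to\mu$ weakly, and $\mu$ is supported in $[0,L]$. Passing to the limit in Lemma 5.1, we find that
$$
\mu\text{ satisfies (5.1) for every value of the parameter }m>0.\tag{5.4}
$$
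Now take $m$ to be the mean of $\mu$. Then $x_+\le L$, and Lemma 5.2 gives (a) and (b).

If the left side of (2.4) vanishes at some $c\in(x_-,x_+)$, then $\Delta=0$. Hence $R=C=m$ almost everywhere by (2.2), and $\mu=\mathrm{MP}_{y,m}$ by (2.3). $\square$

*Proof of Corollary 2.1.* For $c>0$, put $\Phi_c(X)=p^{-1}\operatorname{Tr}\min(XX^T,c)$, where the minimum is applied to the eigenvalues. By Mirsky's inequality for singular values,
$$
|\Phi_c(X)-\Phi_c(X')|\le2\sqrt{c/p}\,\|X-X'\|_F.
$$
By interlacing, setting one row or column to zero lowers $\Phi_c$ by an amount in $[0,c/p]$.

**Step 1: Reduction.** Choose $\epsilon_n\to0$ for which Lindeberg's condition still holds. Truncate the entries at $\epsilon_n$ and recentre them. This changes $\mathbb E\Phi_c$ by $o(1)$ and does not increase any variance.

Next fix $K$, and set to zero every row and column whose variances sum to more than $K$. This changes $\mathbb E\Phi_c$ by at most $2cm/K+o(1)$. Call the resulting matrix $X'$, and let $s$ be its matrix of variances.

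**Step 2: Moments.** In the expansion of $p^{-1}\mathbb E\operatorname{Tr}(X'X'^T)^k$, only walks that use each edge at least twice contribute. Fix the shape of such a walk, with $v$ vertices, and choose a spanning tree of its graph. Summing over the leaves of that tree bounds the contribution by $K^{v-1}(2\epsilon_n)^{2k-2(v-1)}$. So only shapes with $v=k+1$ survive, and these are the plane trees.

Labellings of a plane tree in which two vertices get the same label contribute $O(K^{k-1}\epsilon_n^2)$. Indeed, one label is then determined by an earlier one, and the edge to its parent has weight at most $4\epsilon_n^2$.

By Lemma 4.1, each moment of the EESD of $X'X'^T$ thus differs from that of $\mu_s$ by $o(1)$. Since $\mu_s$ is supported in $[0,4K]$, a subsequence argument gives
$$
\mathbb E\Phi_c(X')-\int\min(x,c)\,d\mu_s\to0.
$$

**Step 3: Comparison.** The mean $m_s$ of $\mu_s$ is at most $m+o(1)$. By Lemmas 5.1 and 5.2,
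$$
\int\min(x,c)\,d\mu_s\le\int\min(x,c)\,d\mathrm{MP}_{p/n,\,m_s}.
$$
This is trivial if $m_s=0$. The right side is increasing in $m_s$ and continuous in both parameters. Let $n\to\infty$ and then $K\to\infty$.

The bounded differences inequality over the columns, with the Borel–Cantelli lemma, shows that $\Phi_c(X_p)-\mathbb E\Phi_c(X_p)\to0$ almost surely. Hence, almost surely,
$$
\limsup_n\Phi_c(X_p)\le\int\min(x,c)\,d\mathrm{MP}_{y,m}.\tag{5.5}
$$
Both sides are $1$-Lipschitz in $c$. So almost surely (5.5) holds for all $c$, uniformly on bounded sets.

**Step 4: Low rank approximation.** Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $S_p$, and let $k=\lfloor qp\rfloor$. For any $c>m/q$, (5.5) shows that $\lambda_{k+1}<c$ eventually. By the Eckart–Young theorem, the normalised error in (2.5) equals
$$
\frac1p\sum_{i>k}\lambda_i=\Phi_{\lambda_{k+1}}(X_p)-\frac kp\lambda_{k+1}.
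$$
Its upper limit is therefore at most
$$
\sup_{c\ge0}\Big[\int\min(x,c)\,d\mathrm{MP}_{y,m}-qc\Big]\le\int_0^{1-q}Q_{y,m}(t)\,dt.\qquad\square
$$

*Proof of Corollary 2.2.* Use (5.4) with the parameter $m=c/(1+y)$ and with $z=c+\mathrm i\epsilon$. The corresponding law $\omega$ is symmetric about $c$, so $1/w(z)$ is a positive multiple of $\mathrm i$. Thus $\Re\Lambda_\mu(z)\ge\Re\Lambda_{\mathrm{MP}_{y,m}}(z)$.

By (4.2), (4.3) and continuity in $y$,
$$
\Lambda_{\mathrm{MP}_{y,m}}=mw-\log(1+mw)-y^{-1}\log(1+ymw).
$$
As $\epsilon\downarrow0$, we have $mw\to-\mathrm i/\sqrt y$. Monotone convergence now gives both assertions. $\square$

### 5.2 Proof of Theorem 2.2

**Step 1: A symmetric model.** Let $s_{ij}=\mathbb E\hat x_{ij}^2$. Let $\xi_{ij}$ be the sum of a Poisson$(1)$ number of independent copies of $\hat x_{ij}$, each multiplied by an independent random sign. Do this independently for all $i,j$.

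The odd cumulants of $\xi_{ij}$ vanish, and its cumulant of order $2k$ is $\mathbb E\hat x_{ij}^{2k}$. So $\mathbb E\xi_{ij}^2=s_{ij}$, and $\Xi=(\xi_{ij})$ satisfies the hypothesis of Lemma 5.3.

**Step 2: Resolvents.** We show that
$$
\int\frac{\mu(dx)}{x+t}\ge\int\frac{\mathrm{MP}_{y,m}(dx)}{x+t}\qquad\text{for all }t>0.\tag{5.6}
$$
By scaling, we may take $t=1$. Put
$$
A_i=\mathbb E\big[(I+\Xi\Xi^T)^{-1}\big]_{ii},\qquad B_j=\mathbb E\big[(I+\Xi^T\Xi)^{-1}\big]_{jj},
$$
and let $\bar A,\bar B$ be their averages over $i$ and $j$. Jensen's inequality gives $1\ge A_i\ge(1+\sum_js_{ij})^{-1}$, and similarly for $B_j$. So all these numbers are bounded away from zero.

Lemma 6.1 in the Appendix supplies numbers $q_{ij}\ge0$ such that
$$
\sum_i\Big|1-A_i-\sum_jq_{ij}\Big|+\sum_j\Big|1-B_j-\sum_iq_{ij}\Big|+\sum_{i,j}(q_{ij}-s_{ij}A_iB_j)_+=O(\sqrt n).\tag{5.7}
$$
By the arithmetic–geometric mean inequality, $\frac{\bar A\bar B}{A_iB_j}\ge3-\frac{A_i}{\bar A}-\frac{B_j}{\bar B}$. Therefore
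$$
\begin{aligned}
\bar A\bar B\sum_{i,j}s_{ij}
&\ge\sum_{i,j}q_{ij}\Big[1+\Big(1-\frac{A_i}{\bar A}\Big)+\Big(1-\frac{B_j}{\bar B}\Big)\Big]-O(\sqrt n)\\
&=p(1-\bar A)+\sum_i\frac{(A_i-\bar A)^2}{\bar A}+\sum_j\frac{(B_j-\bar B)^2}{\bar B}-O(\sqrt n).
\end{aligned}
$$
The matrices $\Xi\Xi^T$ and $\Xi^T\Xi$ have the same non-zero eigenvalues, so $n(1-\bar B)=p(1-\bar A)$. By Lemma 5.3, $\bar A\to\alpha:=\int(1+x)^{-1}d\mu$. Dividing by $p$ and taking limits gives
$$
m\alpha(1-y+y\alpha)+\alpha-1\ge0.
$$
The left side is a convex quadratic in $\alpha$, equal to $-1$ at $\alpha=0$. By (4.2) at $z=-1$, its unique positive root is $\int(1+x)^{-1}d\mathrm{MP}_{y,m}$. This proves (5.6).

**Step 3: Class (i).** By Theorem 8.1 of [Hiai et al., 2011], a continuous operator convex function on $[0,\infty)$ has the form
$$
f(x)=c_0+c_1x+c_2x^2+\int_{(0,\infty)}\Big(\frac x{1+t}-\frac x{x+t}\Big)\nu(dt),
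$$
where $c_2\ge0$, $\nu$ is a positive measure, and $\int(1+t)^{-2}\nu(dt)<\infty$. The integrand is bounded in absolute value by $(1+x)^2/(1+t)^2$, so Fubini's theorem applies. The two laws have the same mean. Hence (2.2) and (5.6) give the result for class (i).

**Step 4: Replacement by Gaussian entries.** Scalar comparisons for functions with convex second derivative are classical; see [Figiel et al., 1997]. A related matrix replacement argument for the trace exponential is in [Tropp, 2026].

Let $\gamma_{ij}\sim N(0,s_{ij})$ be independent, and put $\Gamma=(\gamma_{ij})$. We first show that
$$
\mathbb E|a+b\xi_{ij}|^3\ge\mathbb E|a+b\gamma_{ij}|^3\qquad\text{for all real }a,b.\tag{5.8}
$$
Let $\psi(x)=|a+bx|^3$, so that $\psi''$ is convex. Let $P_t$ be the compound Poisson process with $P_1\overset d=\xi_{ij}$. Let $W_t$ be an independent Brownian motion with $W_1\overset d=\gamma_{ij}$. With $V=P_t+W_{1-t}$ and an independent copy $Y$ of $\hat x_{ij}$,
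$$
\frac d{dt}\mathbb E\psi(P_t+W_{1-t})=\mathbb E\Big[\frac{\psi(V+Y)+\psi(V-Y)}2-\psi(V)-\frac{Y^2}2\psi''(V)\Big].
$$
This is non-negative by Taylor's formula and the convexity of $\psi''$. Integrating over $t\in[0,1]$ proves (5.8).

Now fix $c\ge0$, and let
$$
h_c(t)=(|t|-c)_+^3=\tfrac12\big(|t-c|^3+|t+c|^3\big)-3ct^2-c^3,\qquad f_c(x)=h_c(\sqrt x).
$$
For any real $p\times n$ matrix $X$,
$$
2\operatorname{Tr}f_c(XX^T)=\operatorname{Tr}h_c\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.
$$
Consider this as a function of a single entry $t$ of $X$. By Lemma 5.4, it is a positive mixture of functions $|a+bt|^3$, plus a quadratic polynomial in $t$. So (5.8) and equality of the first two moments allow us to replace the entries one at a time, giving
$$
\mathbb E\operatorname{Tr}f_c(\Xi\Xi^T)\ge\mathbb E\operatorname{Tr}f_c(\Gamma\Gamma^T).
$$

Let $\mu^G$ be the non-exploding LSD with profile $g_2$, which is the LSD of $\Gamma\Gamma^T$. The function $f_c(x)=(\sqrt x-c)_+^3$ is convex. By Lemma 5.3 and Theorem 2.1,
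$$
\int f_c\,d\mu\ge\int f_c\,d\mu^G\ge\int f_c\,d\mathrm{MP}_{y,m}.\tag{5.9}
$$

**Step 5: Class (ii) and powers.** For $f$ in class (ii), $h''$ is even and convex. So $h''(t)=h''(0)+\int_{[0,\infty)}(|t|-c)_+\,\nu(dc)$ for a positive measure $\nu$. Integrating twice,
$$
f(x)=f(0)+\tfrac12h''(0)\,x+\tfrac16\int f_c(x)\,\nu(dc).
$$
The result follows from (5.9) and Tonelli's theorem.

The function $x^\kappa$ is in class (i) for $1\le\kappa\le2$, and in class (ii) for $\kappa\ge3/2$. For $0<\kappa<1$, the function $-x^\kappa$ is in class (i). For $-1\le\kappa<0$, apply class (i) to $(x+\epsilon)^\kappa$ and let $\epsilon\downarrow0$. $\square$

## 6. Appendix

**Lemma 6.1.** *Suppose the $\xi_{ij}$ are independent and centred, with $s_{ij}=\mathbb E\xi_{ij}^2=O(1/n)$ and $\mathbb E\xi_{ij}^4=O(1/n)$ uniformly in $i,j$. Then there are numbers $q_{ij}\ge0$ satisfying (5.7).*

*Proof.* Let
$$
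G=\begin{pmatrix}I&\Xi\\-\Xi^T&I\end{pmatrix}^{-1}.
$$
We use $i$ for the first $p$ coordinates and $j$ for the last $n$. The matrix being inverted is the identity plus a skew-symmetric matrix, so $\|G\|_{\rm op}\le1$. The diagonal blocks of $G$ are $(I+\Xi\Xi^T)^{-1}$ and $(I+\Xi^T\Xi)^{-1}$. Also $G_{ij}=-G_{ji}$, and
$$
1-G_{ii}=\sum_j\xi_{ij}G_{ji},\qquad1-G_{jj}=\sum_i\xi_{ij}G_{ji}.\tag{6.1}
$$

Fix $i,j$ and write $\xi=\xi_{ij}$. Let $G^0$ be the matrix obtained from $G$ by setting this entry to zero, and put $\eta_{ij}=G^0_{ji}$. Then $G^0$ is independent of $\xi$, and $\mathbb E\|G-G^0\|_{\rm op}\le\mathbb E|\xi|=O(n^{-1/2})$. Since $\sum_j|G_{ji}|\le\sqrt n$, it follows that
$$
\sum_{i,j}\mathbb E|\eta_{ij}|=O(n^{3/2}).\tag{6.2}
$$
The resolvent identity gives
$$
\xi G_{ji}=\xi\eta_{ij}-\xi^2\eta_{ij}G_{ji}+\xi^2G^0_{jj}G_{ii},\tag{6.3}
$$
$$
G_{ii}=G^0_{ii}-G^0_{ii}\,\xi G_{ji}-\xi\eta_{ij}G_{ii}.\tag{6.4}
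$$

Define $q_{ij}=\mathbb E[\xi^2G^0_{jj}G_{ii}]\ge0$. By (6.3),
$$
|\mathbb E[\xi G_{ji}]-q_{ij}|\le s_{ij}\,\mathbb E|\eta_{ij}|.
$$
Together with (6.1) and (6.2), this bounds the first two sums in (5.7).

The last term of (6.3) is non-negative, so $\xi G_{ji}\ge-(|\xi|+\xi^2)|\eta_{ij}|$. Then (6.4) gives $G_{ii}\le G^0_{ii}+(2|\xi|+\xi^2)|\eta_{ij}|$. Since $\mathbb E|\xi|^3=O(1/n)$ by Cauchy–Schwarz,
$$
q_{ij}\le s_{ij}\,\mathbb E[G_{ii}G_{jj}]+O(n^{-3/2})+O(n^{-1})\,\mathbb E|\eta_{ij}|.
$$
By (6.2), it remains to show that $\sum_{i,j}|\operatorname{Cov}(G_{ii},G_{jj})|=O(n^{3/2})$.

Let $\Sigma$ be the covariance matrix of the $p+n$ diagonal entries of $G$. Replacing one column of $\Xi$ changes $G$ by a matrix of rank at most $2$ and norm at most $2$. So for any real vector $d$ with $\|d\|_\infty\le1$, it changes $\sum_ld_lG_{ll}$ by at most $4$. The Efron–Stein inequality gives $d^T\Sigma d\le8n$.

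Now take $d$ to be the centred diagonal of $G$, which satisfies $\|d\|_\infty\le1$, and average over $d$. This gives $\|\Sigma\|_F^2\le8n$. The Cauchy–Schwarz inequality completes the proof. $\square$
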